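# Measurements Versus Communication Rounds in Multi-View Sparse Vector Recovery: The Optimal Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ sensors, each of which sees an unknown part of a $K$-sparse vector of length $T$. Without noise, the measurement budgets that identify the vector are governed by a Hall-type condition. We determine the factor by which these budgets must be enlarged under Gaussian noise, when the sensors choose their measurement rows and alternate sensing with communication for $r$ rounds. We assume that $K\le N\le T$ and that no nonzero entry is below the noise level. In the worst case over the views, the factor is $K^{1/\kappa_r}$, up to terms polynomial in $r$, $\log T$ and the logarithm of the signal-to-noise ratio. Here $\kappa_r$ solves an explicit finite-dimensional problem and satisfies $\sqrt r-3/2\le\kappa_r\le\sqrt r$. The first four exponents are $1$, $1$, $2/3$ and $4/7$. When the length and the signal-to-noise ratio are polynomial in $K$, a polylogarithmic factor therefore takes $\Theta((\log K/\log\log K)^2)$ rounds. The upper bound is attained by a polynomial-time in-network algorithm that knows nothing about the views. The lower bound allows unlimited computation and unlimited messages. For random views that are conditionally independent given a latent type, with blockage probabilities bounded away from zero, we also characterize the whole $r$-round budget region up to similar terms.**

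***Index Terms*—Sensor network, multi-view sparse vector recovery, distributed compressed sensing, adaptive sensing, measurement budget, round complexity.**

## I. Introduction

A network of sensors can reconstruct a scene that none of its members sees in full. In environment sensing, for example, scatterers hide one another, so each device receives echoes from its own unknown subset of them [2]. Two resources limit such a network: the number of measurements that each sensor can afford, and the number of times the sensors can stop to exchange what they have learned.

Tian, Zhang and Hanzo [1] described this situation by the factored joint sparsity model, in which each sensor measures a common sparse vector multiplied by its own unknown binary mask. Building on the theory of distributed compressed sensing [3], [4], they gave a condition for noiseless $\ell_0$ recovery. Every set of sensors must take at least as many measurements as there are entries visible only to that set, and their sufficient condition adds one measurement per sensor. We call this the *Hall condition*. Their practical algorithms are analyzed conditionally on the estimated masks, and are not shown to approach it. They leave open how the budget should be shared among sensors with different views, and how sensing should be traded against communication and computation.

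Related work does not settle these questions. The bounds in [3], [4] are noiseless. The tradeoff between sensors and measurements in [5] concerns a support common to all sensors and measurements fixed in advance. For a single sensor, adaptive measurements save at most logarithmic factors [6], [7].

The closest results come from communication complexity. Dobzinski, Nisan and Oren [8] and Alon *et al.* [9] showed that finding a large matching requires interaction; see [11], [12] for query versions. Braverman and Oshman [10] proved a nearly tight tradeoff for $N$-party set disjointness, in which a limit of $r$ rounds multiplies the *total* communication by about $N^{1/r}$. They also showed that approximate matching with short messages needs $\Omega(\log N/\log\log N)$ rounds. One might expect the same exponent $1/r$ here. However, the Hall condition gives *each sensor its own budget*, and *every* entry must be recovered. We show that these two requirements change the exponent to about $1/\sqrt r$.

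Our contributions are as follows. Throughout, the sensors may choose their rows, the nonzero entries are not below the noise level, and the target is the global vector.

- We determine the worst-case price of working with $r$ rounds, for $K\le N\le T$. Budgets satisfying the Hall condition must be multiplied by $K^{1/\kappa_r}$, where $\kappa_r=\sqrt r+O(1)$, and this suffices. Both statements hold up to powers of $r$ and of logarithms. In particular, measurements fixed in advance lose a factor of nearly $K$, whatever the decoder, and a second round does not improve the exponent.
- For a general class of random views, we characterize the achievable budgets up to similar factors. They are the loads of a random schedule that assigns each sensor to at most one round. The Hall region is the case of $N$ or more rounds.
- We prove both converses by converting an arbitrary interactive scheme into such a schedule. The same argument shows that exact bipartite matching in the model of [8] needs $\Omega((\log n/\log\log n)^2)$ rounds with polylogarithmic messages.

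Several ingredients are borrowed. Isolating entries by subsampling and random signs is standard in sketching [14], [15]. Reporting random remaining items, and hiding a rare item among common ones, appear in [8]. Groups of geometrically decreasing size are familiar from online load balancing [18]. The reduction to one coordinate through conditional information and Hellinger distance goes back to [13], and [10] also analyzes rounds by information arguments. To our knowledge, the exponent, the schedule region and the conversion lemma are new.

Section II gives the model and Section III states the measurement bounds. Section IV develops the algorithms, and Section V proves their guarantees and the converses. Section VI contains examples, and Section VII concludes.

Some notations: We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The support of $\boldsymbol x$ is $\mathcal S(\boldsymbol x)$ and its $t$-th entry is $\boldsymbol x(t)$. The letters $c,C$ denote positive absolute constants, and information is measured in nats. We use the following bound [17, Thm. 4.4]: if $X$ is binomial and $a\ge6\mathbb EX$, then $\mathbb P(X\ge a)\le2^{-a}$.

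## II. System Modeling and Problem Formulation

The global vector $\boldsymbol x\in\mathbb R^T$ has support $S$. Sensor $i\in[N]$ has an unknown mask $\boldsymbol v_i\in\{0,1\}^T$ and the local vector $\boldsymbol z_i=\boldsymbol v_i\odot\boldsymbol x$, with support $S_i$. The set of *viewers* of index $t$ is $V_t=\{i:t\in S_i\}$. A measurement by sensor $i$ is

$$y=\langle\boldsymbol a,\boldsymbol z_i\rangle+w,\qquad\|\boldsymbol a\|_1\le T,\tag{1}$$

where the noises $w\sim\mathcal N(0,\sigma^2)$ are independent. The constraint admits all rows with entries in $[-1,1]$. It also admits a Gaussian row of [1], except with probability exponentially small in $T$.

**Assumption 1.** *The communication graph is connected, and $S_1\cup\dots\cup S_N=S$.*

**Assumption 2.** *We have $|\boldsymbol x(t)|\ge1$ for all $t\in S$, and the noise level $0<\sigma\le1$ is known.*

An *$r$-round scheme* works as follows. In each round, every sensor takes some measurements. Its rows, and its decision to stop, may depend on random seeds, on all measurements of all sensors in earlier rounds, and on its own earlier measurements in the current round. After round $r$ the scheme outputs an estimate $\hat{\boldsymbol x}$. The number of measurements at a sensor means the maximum, over all executions, of its total over all rounds. A method that measures once and then iterates a decentralized decoder, as in [1], is a one-round scheme.

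We always take $T\ge10$ and $N,r\le T$, and we put

$$\ell=\lceil4\log_2T\rceil,\qquad L=\tfrac12\ln(1+T^2/\sigma^2).$$

Let $\Pi(\Gamma)=\{t\in S:V_t\subseteq\Gamma\}$. For positive integer budgets $M_1,\dots,M_N$, the Hall condition of [1, Thm. 1] is

$$\sum_{i\in\Gamma}M_i\ge|\Pi(\Gamma)|\quad\text{for all }\Gamma\subseteq[N].\tag{2}$$

By Hall's theorem, (2) holds exactly when each $t\in S$ can be given an *owner* $o(t)\in V_t$ so that sensor $i$ owns at most $M_i$ indices. A configuration $(\boldsymbol x,\boldsymbol v_1,\dots,\boldsymbol v_N)$ is *admissible* if it satisfies the assumptions, $|S|\le K$ and (2).

**Definition 1.** *The price $\mu_r$ of $r$ rounds is the infimum of the numbers $\mu\ge1$ with the following property. For all budgets $(M_i)$, some $r$-round scheme takes at most $\mu M_i$ measurements at each sensor $i$ and, for every admissible configuration, achieves*

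$$\mathcal S(\hat{\boldsymbol x})=S,\qquad\|\hat{\boldsymbol x}-\boldsymbol x\|_\infty\le\sigma/4\tag{3}$$

*with probability at least $0.9$.*

## III. Conditions to Guarantee Recovery in $r$ Rounds

### A. Arbitrary Views

Call a real sequence $b_0\ge b_1\ge\dots\ge b_r\ge0$ a *profile* if

$$b_j\ \ge\ \sum_{k=j+1}^{m}(1-b_k+b_m)_+\qquad\text{for all }0\le j<m\le r.\tag{4}$$

Let $\kappa_r$ be the minimum of $b_0$ over all profiles.

**Theorem 1.** *Under Assumptions 1 and 2, we have:*

a) (Achievable) *For all budgets $(M_i)$, Algorithm 1 takes at most $Cr K^{1/\kappa_r}M_i\log^3T$ measurements at sensor $i$. For every admissible configuration, with probability at least $1-2T^{-2}$, the estimates of all sensors satisfy (3).*

b) (Converse) *Let $K\le N$, $\mu\ge1$ and $M_i=\ell$ for all $i$. Suppose that an $r$-round scheme takes at most $\mu M_i$ measurements at each sensor $i$, and finds $S$ with probability at least $0.9$ for every admissible configuration with $\boldsymbol x\in\{0,1\}^T$. Then $\mu\ge cK^{1/\kappa_r}/(r^3L\log^5T)$.*

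*Hence, for $K\le N\le T$,*

$$\frac{c\,K^{1/\kappa_r}}{r^3L\log^5T}\ \le\ \mu_r\ \le\ Cr\,K^{1/\kappa_r}\log^3T.\tag{5}$$

*Proof.* See Sections V-A and V-C. □

**Proposition 1.** *We have $\kappa_1=\kappa_2=1$, $\kappa_3=3/2$ and $\kappa_4=7/4$. For every $r\ge1$,*

$$\max\{1,\sqrt r-3/2\}\le\kappa_r\le\sqrt r.$$

*Proof.* See Appendix A. □

**Corollary 1.** *Let $K\to\infty$ with $K\le N\le T\le K^{O(1)}$ and $\log(1/\sigma)\le(\log K)^{O(1)}$.*

a) *For fixed $r$, we have $\mu_r=K^{1/\kappa_r+o(1)}$.*

b) *If $\log\log K=o(\log\mu)$ and $\log\mu=o(\log K)$, the least $r$ with $\mu_r\le\mu$ is $(1+o(1))(\log K/\log\mu)^2$.*

c) *For every sufficiently large constant $A$, the least $r$ with $\mu_r\le\log^AK$ is $\Theta((\log K/\log\log K)^2)$.*

*Proof.* Uniformly for $r\le\log^2K$, (5) gives $\log\mu_r=(\log K)/\kappa_r+O(\log\log K)$. Now apply Proposition 1. □

The noise enters the converse only through $\log(1/\sigma)$. Thus no polynomial increase of the signal-to-noise ratio can replace the missing rounds.

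### B. Random Views

We next ask which budgets suffice for a given network with known statistics. In a *latent-type model*, the pairs $(\tau_t,V_t)$, $t\in[T]$, are independent copies of a pair $(\tau,V)$. The type $\tau$ takes finitely many values. Given $\tau$, the events $\{i\in V\}$ are independent, with probabilities $q_{\tau,i}\le1-p$ for some $p>0$. The support is $S=\{t:V_t\ne\emptyset\}$, and we assume $\mathbb P(V\neq\emptyset)\le1/2$. Types can represent kinds of objects, and the numbers $q_{\tau,i}$ the differing abilities of the sensors. The types are not revealed to the scheme.

A *schedule* is a random map $\psi:[N]\to[r]\cup\{\infty\}$ that is independent of $V$. Put $\psi(U)=\min_{i\in U}\psi(i)$, with $\psi(\emptyset)=\infty$. One should think of sensor $i$ as inspecting an index in round $\psi(i)$, unless the index has already been found. The sensor pays only if it sees something there. Accordingly, define

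$$\operatorname{load}_i(\psi)=T\,\mathbb P\big(i\in V,\ \psi(i)=\psi(V)<\infty\big),$$

$$\operatorname{miss}(\psi)=T\,\mathbb P\big(V\ne\emptyset,\ \psi(V)=\infty\big).$$

Let $\mathcal R_r(\Delta)$ be the set of vectors $(\beta_i)$ for which some schedule has $\operatorname{miss}(\psi)\le\Delta$ and $\operatorname{load}_i(\psi)\le\beta_i$ for all $i$. The *support error* of a scheme is $\mathbb E|\mathcal S(\hat{\boldsymbol x})\triangle S|$.

**Theorem 2.** *For every latent-type model, under Assumptions 1 and 2, we have:*

a) (Achievable) *If $(\beta_i)\in\mathcal R_r(\Delta)$, then Algorithm 2 takes at most $Cr(\beta_i+\log T)\log^3T$ measurements at sensor $i$ and has support error at most $\Delta+3/T$.*

b) (Converse) *Suppose that an $r$-round scheme takes at most $M_i$ measurements at sensor $i$, and has support error at most $\Delta$ when all nonzero entries equal $1$. Then*

$$\big(108\,\ell^2LM_i/p+1/T\big)_{i\in[N]}\in\mathcal R_r(2\Delta+1/T).$$

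*Proof.* See Sections V-A and V-B. □

These regions increase with $r$ up to the averaged form of (2).

**Proposition 2.** *Every $(\beta_i)\in\mathcal R_r(0)$ satisfies $\sum_{i\in\Gamma}\beta_i\ge\mathbb E|\Pi(\Gamma)|$ for all $\Gamma$. For $r\ge N$, these inequalities characterize $\mathcal R_r(0)$.*

*Proof.* If nothing is missed and $\emptyset\ne V\subseteq\Gamma$, then some member of $\Gamma$ pays. This gives the inequalities.

The function $f(\Gamma)=\mathbb E|\Pi(\Gamma)|$ is nondecreasing and supermodular, with $f(\emptyset)=0$. By Edmonds' theorem [16], every solution of the inequalities dominates a convex combination of greedy vectors. These are given by $\beta_{i_k}=f(\{i_k,\dots,i_N\})-f(\{i_{k+1},\dots,i_N\})$, where $i_1,\dots,i_N$ is an ordering of the sensors. Such a vector is the load of the schedule $\psi(i_k)=k$, and a mixture of schedules is a schedule. □

## IV. Algorithm Derivation

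### A. Scanning a Set of Indices

A *probe* of $W\subseteq[T]$ at scale $s$ keeps each index of $W$ independently with probability $2^{-s}$, which gives a set $J$. The sensor then takes $g=C_0\ell$ measurements $y_1,\dots,y_g$, where $C_0$ is a large absolute integer. The rows $\boldsymbol a_n$ have independent uniform signs on $J$ and are zero elsewhere. For each $t\in J$, the sensor computes

$$\bar u_t=\frac1g\sum_{n=1}^g\boldsymbol a_n(t)y_n,\qquad\hat s_t^2=\frac1g\sum_{n=1}^g\big(\boldsymbol a_n(t)y_n-\bar u_t\big)^2.$$

It *reports* the pair $(t,\bar u_t)$ if $\hat s_t^2\le2\sigma^2$ and $|\bar u_t|\ge1/2$.

A *scan of $W$ with effort $D\in[1,T]$* consists of $\lceil6\ell D\rceil$ independent probes at each scale $s=0,\dots,\lceil\log_2T\rceil$. It uses $O(D\log^3T)$ measurements and $O(T)$ arithmetic operations per measurement.

**Lemma 1.** *Suppose that, in one round, each sensor $i$ scans a set $W_i$ with effort $D_i$, both determined by the past. Put $d_i=|S_i\cap W_i|$. Conditionally on the configuration and the past, the following hold with probability at least $1-2T^{-3}$.*

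a) *Every report $(t,u)$ has $t\in S$ and $|u-\boldsymbol x(t)|\le\sigma/4$.*

b) *Every $t$ with $\sum_{i:\,t\in S_i\cap W_i}D_i/d_i\ge1$ is reported.*

*Proof.* See Appendix B. □

### B. Distributed Peeling

A sensor cannot subtract an entry found elsewhere from its measurements, because it does not know whether it sees that entry. It can, however, leave the entry out of its later rows. Both algorithms use communication for this purpose.

**Algorithm 1: Distributed Peeling**

1. Set $\lambda=2K^{1/\kappa_r}$ and $W=[T]$. Each node starts from $\hat{\boldsymbol x}=\boldsymbol0$.
2. For $j=1,\dots,r$:
   - Each sensor $i$ scans $W$ with effort $\min(\lambda M_i,T)$.
   - The reports are flooded. Each node stores in $\hat{\boldsymbol x}$, and forwards, the first report that it obtains for each index.
   - All reported indices are removed from $W$.
3. Each node outputs its $\hat{\boldsymbol x}$.

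Algorithm 1 needs no shared randomness and no knowledge of the views. When it succeeds, each directed link carries at most $K$ index–value pairs over all rounds together.

**Algorithm 2: Scheduled Peeling**

1. Take a schedule with loads at most $(\beta_i)$ and miss at most $\Delta$. Draw independent copies $\psi_1,\dots,\psi_T$ of it from a shared seed.
2. Run Algorithm 1 with one change. In round $j$, sensor $i$ scans $\{t\in W:\psi_t(i)=j\}$ with effort $D_i=\min(6\beta_i+\ell,T)$.

## V. Recovery Performance and Optimality Analysis

### A. Recovery Guarantees

The main observation is that, as long as peeling has not finished, the logarithmic sizes of the leftover sets form a profile.

*Proof of Theorem 1 a).* The number of measurements follows from the cost of a scan. With probability at least $1-2T^{-2}$, the conclusions of Lemma 1 hold in every round. We work on this event.

Let $B_j$ be the set of indices of $S$ that are unreported after $j$ rounds, and put $d_{i,j}=|S_i\cap B_j|$. It suffices to show that $B_r$ is empty. Suppose not, and put $b_j=\log_\lambda|B_j|$. This sequence is nonincreasing and nonnegative.

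Let $k\ge1$ and $t\in B_k$. By Lemma 1 b), no viewer of $t$ has effort $T$, and $\sum_{i\in V_t}\lambda M_i/d_{i,k-1}<1$. Summing over $t\in B_k$ gives

$$\sum_{i:\,d_{i,k}>0}M_i\frac{d_{i,k}}{d_{i,k-1}}\le\frac{|B_k|}{\lambda}.\tag{6}$$

Fix $m\ge1$, and let $I$ be the owner of a uniformly random element of $B_m$. Then $d_{I,m}\ge1$ and $\mathbb P(I=i)\le M_i/|B_m|$. For $1\le k\le m$, (6) yields

$$\mathbb E\frac{d_{I,k}}{d_{I,k-1}}\le\frac{|B_k|}{\lambda|B_m|}=\lambda^{-(1-b_k+b_m)}.$$

The ratio on the left is also at most $1$. Jensen's inequality therefore gives

$$\mathbb E\log_\lambda\frac{d_{I,k-1}}{d_{I,k}}\ge(1-b_k+b_m)_+.$$

Sum this over $k=j+1,\dots,m$. The left side telescopes to $\mathbb E\log_\lambda(d_{I,j}/d_{I,m})$, which is at most $b_j$. Hence $(b_j)$ is a profile, and $b_0\ge\kappa_r$. But $b_0\le\log_\lambda K<\kappa_r$, a contradiction. □

*Proof of Theorem 2 a).* Let $X_i$ count the indices $t$ with $i\in V_t$ and $\psi_t(i)=\psi_t(V_t)<\infty$. It is binomial with mean at most $\beta_i$, so $\mathbb P(X_i>D_i)\le2^{-\ell}$. With probability at least $1-3T^{-2}$, we have $X_i\le D_i$ for all $i$, and the conclusions of Lemma 1 hold in every round.

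On this event, we show by induction that every $t$ with $\psi_t(V_t)\le j$ is reported within $j$ rounds. If this holds for $j-1$, then every index of $S_i$ that sensor $i$ scans in round $j$ is counted by $X_i$. Thus $d_i\le D_i$, and all these indices are reported.

There are no false reports on this event, so only indices of $S$ with $\psi_t(V_t)=\infty$ can be wrong. Their expected number is at most $\Delta$. The complementary event contributes at most $3/T$. □

### B. From Schemes to Schedules

Fix a latent-type model with all nonzero entries equal to $1$, and fix an $r$-round scheme. For $U\subseteq[N]$, choose $t$ uniformly in $[T]$, force $V_t=U$, and draw the other indices from the model. Let $\alpha_U$ be the probability that the scheme then outputs $\hat{\boldsymbol x}(t)\ne0$.

**Lemma 2.** (Conversion) *If sensor $i$ takes at most $M_i$ measurements, then there is a schedule $\psi$ such that, for all $i$ and all $U\subseteq[N]$,*

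$$\operatorname{load}_i(\psi)\le108\,\ell^2LM_i/p+1/T,\tag{7}$$

$$\mathbb P(\psi(U)=\infty)\le T^{-4}+\alpha_\emptyset+2(1-\alpha_U).\tag{8}$$

*Proof.* See Appendix C. □

*Proof of Theorem 2 b).* Multiply (8) by $T\,\mathbb P(V=U)$ and sum over $U\ne\emptyset$. The first term contributes at most $T^{-3}$. Since $\mathbb P(V\ne\emptyset)\le\mathbb P(V=\emptyset)$, the second contributes at most the expected number of false indices in $\mathcal S(\hat{\boldsymbol x})$. The third contributes twice the expected number of omitted indices. Hence $\operatorname{miss}(\psi)\le2\Delta+1/T$, and (7) bounds the loads. □

### C. Views That Attain the Worst Case

We now turn an optimal profile into a model on which every scheme is slow.

*Proof of Theorem 1 b).* Take a profile with $b_0=\kappa_r$, and define $\lambda$ by

$$\lambda^{\kappa_r}=\frac{K}{3\ell(r+1)}.$$

Since $\kappa_r\ge1$, we have $\lambda\ge K^{1/\kappa_r}/(6r\ell)$. If $\lambda<1$, the claim follows from $\mu\ge1$. Assume therefore that $\lambda\ge1$.

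**Step 1: The model.** An index belongs to *layer* $j\in\{0,\dots,r\}$ with probability $\lambda^{b_j}/T$. Otherwise it has a null type that no sensor sees. Choose disjoint groups $\Gamma_0,\dots,\Gamma_r$ of sensors with

$$|\Gamma_m|=\lceil2\ell\lambda^{b_m}\rceil\le3\ell\lambda^{b_m}.$$

Their total size is at most $K\le N$. The remaining sensors see nothing. A sensor of $\Gamma_m$ never sees a layer $j>m$. It sees an index of layer $j\le m$ with probability

$$q_{j,m}=\tfrac12\lambda^{\delta_{j,m}-b_j},\qquad\delta_{j,m}=\sum_{k=j+1}^m(1-b_k+b_m)_+.$$

By (4), $q_{j,m}\le1/2$. The probability of a non-null type is at most $K/(3\ell T)\le1/2$. We thus have a latent-type model with $p=1/2$. For $1\le j\le m$,

$$\frac{q_{j,m}}{\lambda^{b_{j-1}}q_{j-1,m}}=\lambda^{-b_j-(1-b_j+b_m)_+}\le\lambda^{-1-b_m}.\tag{9}$$

**Step 2: The configuration is usually admissible.** We bound the probabilities of three bad events.

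- The number of non-null indices has mean at most $K/(3\ell)$. It exceeds $K$ with probability at most $2^{-K}\le2^{-\ell}$.
- An index of layer $m$ has no viewer in $\Gamma_m$ with probability at most $e^{-|\Gamma_m|q_{m,m}}\le e^{-\ell}$.
- The number of layer-$m$ indices seen by a sensor of $\Gamma_m$ has mean $1/2$. It reaches $\ell$ with probability at most $2^{-\ell}$.

With probability at least $1-3T^{-3}$, none of these events occurs for any index or sensor. In that case, give each index of layer $m$ an owner in $\Gamma_m$. Every sensor owns at most $\ell-1$ indices. So (2) holds, even with the extra measurement per sensor required in [1].

The events $\{V_t=\emptyset\}$ and $\{\tau_t=r\}$ have probabilities at least $1/2$ and $1/T$. The guarantee of the scheme therefore gives

$$\alpha_\emptyset\le0.1+6T^{-3},\qquad\mathbb E[1-\alpha_V\mid\tau=r]\le0.1+3T^{-2}.$$

Apply Lemma 2 with $\mu\ell$ measurements per sensor. We obtain a schedule whose loads are at most $Q=217\ell^3L\mu$, and for which

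$$\mathbb P(\psi(V)=\infty\mid\tau=r)\le0.4.\tag{10}$$

**Step 3: Small loads clear only one layer per round.** Let $n_{j,m}=|\{i\in\Gamma_m:\psi(i)\le j\}|$, and define the events

$$E_j=\Big\{\sum_{m\ge j}n_{j,m}\,q_{j,m}\le\tfrac12\Big\},\qquad j=0,\dots,r.$$

They depend on $\psi$ alone, and $E_0$ always holds. Given $\psi\in E_j$, the union bound shows that an index of layer $j$ has $\psi(V)>j$ with probability at least $1/2$. In particular, (10) implies $\mathbb P(E_r)\le4/5$.

Let $1\le j\le m$. Fix $\psi\in E_{j-1}$ and a sensor $i\in\Gamma_m$ with $\psi(i)\le j$. Consider an index of layer $j-1$. Sensor $i$ sees it with probability $q_{j-1,m}$. Independently, with probability at least $1/2$, no other viewer is scheduled before round $j$. If both happen, then $i\in V$ and $\psi(i)=\psi(V)<\infty$. Summing the loads over $\Gamma_m$ gives

$$|\Gamma_m|\,Q\ge\tfrac12\lambda^{b_{j-1}}q_{j-1,m}\,\mathbb E[n_{j,m}\mathbf 1_{E_{j-1}}].$$

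Together with (9), this yields

$$q_{j,m}\,\mathbb E[n_{j,m}\mathbf 1_{E_{j-1}}]\le6\ell Q/\lambda.$$

There are at most $r$ values of $m\ge j$. By Markov's inequality, $\mathbb P(E_{j-1}\setminus E_j)\le12r\ell Q/\lambda$. Summing over $j$, we obtain

$$\tfrac15\le\mathbb P(E_r^c)\le12r^2\ell Q/\lambda.$$

Substituting $Q=217\ell^3L\mu$ and $\lambda\ge K^{1/\kappa_r}/(6r\ell)$ completes the proof. □

## VI. Examples and Consequences

### A. Uniform Blockage

Suppose that an index is active with probability $K/T$, and that each sensor sees an active index independently with probability $1-p$. This is the blockage pattern simulated in [1]. Assume $(1-p)N\ge\ell$. Schedule each sensor independently in round $1$ with probability $\ell/((1-p)N)$, and never otherwise. Each load is $K\ell/N$, and the miss is at most $Ke^{-\ell}$. By Theorem 2 a), one round suffices here, with $K/N+1$ measurements per sensor up to logarithmic factors. The large prices in Theorem 1 come from uneven views.

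### B. Why Two Rounds Are No Better Than One

For $r=2$, an optimal profile is $(1,1,0)$. Layers $0$ and $1$ have nearly $K$ entries each, and layer $2$ has only a few. A sensor of $\Gamma_1$ sees its few entries of layer $1$ among a random half of layer $0$. A sensor of $\Gamma_2$ sees its entries of layer $2$ among a random half of both other layers. Thus $\Gamma_1$ must wait for layer $0$ to be announced, and $\Gamma_2$ must wait for layer $1$.

### C. The Origin of the Square Root

Run Algorithm 1 with any $\lambda>1$. The proof of Theorem 1 a), with $j=0$ and $m=r$ in (4), gives $|B_r|\le K^{1+1/r}/\lambda$. Finding all but $\varepsilon K$ entries therefore needs only $\lambda=K^{1/r}/\varepsilon$, in line with the exponent in [10].

The last entries are the expensive ones. Informally, the leftover set can shrink by a factor $\lambda$ about $\log_\lambda K$ times. Between two such events, the leftover views of its owners can themselves shrink about $\log_\lambda K$ times. Section V-C shows that these two delays can be nested, and that no scheme can overlap them.

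### D. Exact Bipartite Matching

In the model of [8], a bipartite graph has $n$ vertices on each side. Each left vertex is a player who knows its own neighbors. In each round, the players simultaneously write $B$ bits each on a shared blackboard, from which the output is computed.

**Corollary 2.** *Let $n$ be sufficiently large and $r\le n$. If an $r$-round protocol outputs a maximum matching of every such graph with probability at least $0.95$, then $B\ge c\,n^{1/\kappa_r}/(r^4\log^6n)$. Polylogarithmic messages thus require $\Omega((\log n/\log\log n)^2)$ rounds.*

*Proof.* Take $T=n$ and $K=N=\lfloor n/\ell\rfloor$. Replace sensor $i$ by $\ell$ players with neighborhood $S_i$, and leave the other players isolated. Under (2) with $M_i=\ell$, the right vertices of a maximum matching are exactly $S$.

Flip each written bit independently, with a positive probability so small that the success probability stays above $0.9$. Appendix C uses only two properties of (1): the densities are positive, and each observation carries at most $L$ nats. Both hold for the noisy bits with $L=1$. The proof of Theorem 1 b) therefore applies with $\mu=rB$. □

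## VII. Conclusion

Under noise, the Hall condition of multi-view sensing can be approached up to polylogarithmic factors, but in the worst case only through repeated communication. For entries not below the noise level and $K\le N\le T$, we found the optimal exponent of the overhead for every number of rounds, and a peeling algorithm that attains it. For latent-type models, we reduced the sharing of the measurement budget to the choice of a random schedule.

Our bounds leave gaps that are polynomial in $r$, $\log T$ and $\log(1/\sigma)$. The algorithms require control over the measurement rows, and they recover the global vector but not the masks. Closing the gaps and treating entries below the noise level remain open.

## Appendix

### A. Proof of Proposition 1

Put $c_k=b_{r-k}$. A profile is then a sequence $0\le c_0\le\dots\le c_r$ with

$$c_n\ge\sum_{k=m}^{n-1}(1-c_k+c_m)_+\qquad(0\le m<n\le r),\tag{11}$$

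and $\kappa_r$ is the least possible $c_r$. Taking $(m,n)=(0,1)$ gives $c_1\ge1$.

**Upper bound.** We check that $c_k=\sqrt k$ satisfies (11). By compactness, this also shows that the minimum exists. For $m=0$ the sum equals $1$.

For $m\ge1$, put $a=\sqrt m$ and $u=\sqrt{n-1}-a$. Decreasing $n$ to discard zero terms, we may assume $u\le1$. The $n-m=2au+u^2+1$ terms are convex in $k$ and run from $1$ to $1-u$. Their sum is thus at most

$$\begin{aligned}(2au+u^2+1)\Big(1-\frac u2\Big)&=a+u+(1-u)-\Big(a+\frac u2\Big)(1-u)^2\\&\le a+u+\frac1{4a+2u}\\&\le a+u+\frac1{2(a+u)+1}\le\sqrt{(a+u)^2+1}=\sqrt n.\end{aligned}$$

**Lower bound.** Fix $m$, and let $n\ge m$ be the largest index with $c_n\le c_m+1$. By (11), which is trivial when $n=m$,

$$\sum_{k\ge m}(1-c_k+c_m)_+\le c_n+(1-c_n+c_m).$$

The term $k=m$ equals $1$, so $\sum_{k>m}(1-c_k+c_m)_+\le c_m$.

Let $\nu(u)$ be the number of intervals $[c_k,c_k+1]$ that contain $u$. For $k>m$, the $k$-th and $m$-th intervals overlap in length $(1-c_k+c_m)_+$. Therefore

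$$\int_0^\infty\frac{\nu(u)^2}{2u+1}\,du\le\sum_{m=0}^r\frac{1+2c_m}{2c_m+1}=r+1.$$

Since $\int\nu=r+1$, the Cauchy–Schwarz inequality gives

$$r+1\le\int_0^{c_r+1}(2u+1)\,du<(c_r+3/2)^2.$$

**Small values.** The sequences $(0,1)$, $(0,1,1)$, $(0,1,\frac32,\frac32)$ and $(0,1,\frac32,\frac74,\frac74)$ satisfy (11). Conversely, $(m,n)=(1,3)$ gives $c_3\ge2+c_1-c_2\ge3-c_3$. The pairs $(1,4)$ and $(2,4)$ give $c_4\ge5-c_2-c_3$ and $c_4\ge2+c_2-c_3$. Adding them yields $2c_4\ge7-2c_3\ge7-2c_4$. □

### B. Proof of Lemma 1

Fix a probe of sensor $i$, condition on $J$, and let $t\in J$. The errors

$$e_n=\boldsymbol a_n(t)y_n-\boldsymbol z_i(t)=\boldsymbol a_n(t)\Big(w_n+\sum_{t'\in J\setminus\{t\}}\boldsymbol a_n(t')\boldsymbol z_i(t')\Big)$$

are independent and symmetric. Let $\bar e=\bar u_t-\boldsymbol z_i(t)$ be their mean. Condition on their absolute values and apply Hoeffding's inequality. Except with probability $2e^{-g/72}$,

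$$\bar e^2\le\frac1{36g}\sum_ne_n^2=\frac{\bar e^2+\hat s_t^2}{36}.$$

If also $\hat s_t^2\le2\sigma^2$, then $|\bar e|\le\sigma\sqrt{2/35}<\sigma/4$. A report with $|\bar u_t|\ge1/2$ then forces $\boldsymbol z_i(t)\ne0$, so that $\boldsymbol z_i(t)=\boldsymbol x(t)$.

Say that the probe *isolates* $t$ if $J\cap S_i=\{t\}$. In that case $g\hat s_t^2\le\sum_nw_n^2$, which exceeds $2g\sigma^2$ with probability at most $(2/e)^{g/2}$. Outside the two exceptional events we have $|\bar u_t|\ge3/4$, and $t$ is reported.

A round contains at most $7\ell^2T^2$ probes. If $C_0$ is large enough, then with probability at least $1-T^{-3}$ all reports are correct and all isolated indices are reported.

Finally, let $t\in S_i\cap W_i$, and take the scale with $d_i\le2^s<2d_i$. A probe at this scale isolates $t$ with probability $2^{-s}(1-2^{-s})^{d_i-1}\ge1/(6d_i)$. An index as in b) is therefore never isolated with probability at most $e^{-\ell}\le T^{-4}$. A union bound over $t$ finishes the proof. □

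### C. Proof of Lemma 2

We run the scheme with one index absent from all views. A sensor is scheduled, at a random time, according to how much its measurements would have changed had it seen that index.

**Step 1: Reduction to one index.** Let $\omega$ collect all random seeds. Let $Y_{i,j}$ be the list, possibly empty, of values measured by sensor $i$ in round $j$. Let $Y^j$ collect all lists from the first $j$ rounds.

Given $(\omega,Y^{j-1})$, the set of lists at which sensor $i$ stops does not depend on $\boldsymbol z_i$. On this set, $Y_{i,j}$ has a positive density $f_{i,j}(\cdot\mid\boldsymbol z_i)$, which is a product of Gaussian densities. Given $\omega$ and the local vectors, $Y^j$ has density

$$\prod_i\prod_{k\le j}f_{i,k}(Y_{i,k}\mid\boldsymbol z_i).\tag{12}$$

The vectors $\boldsymbol z_i$ are independent given the types $\boldsymbol\tau=(\tau_t)$. By (12), they remain independent given $(\boldsymbol\tau,\omega,Y^j)$.

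Choose $t$ uniformly, and put $\mathcal H_j=(t,(\tau_{t'})_{t'\ne t},\omega,Y^j)$. Let $\mathbb P_U$ be the law of $\mathcal H_r$ when $V_t$ is forced to equal $U$. For $b\in\{0,1\}$, let $F^b_{i,j}$ be the $i$-th factor of (12) with $\boldsymbol z_i(t)=b$, averaged over the other entries of $\boldsymbol z_i$ given their types.

Under $\mathbb P_U$, the density of $Y^j$ given $\mathcal H_0$ is $\prod_iF_{i,j}^{\mathbf 1\{i\in U\}}$. Hence, given $\mathcal H_{j-1}$, the lists $Y_{i,j}$ are independent over $i$. Their densities are $\varphi^b_{i,j}=F^b_{i,j}/F^b_{i,j-1}$, with $b=\mathbf 1\{i\in U\}$. Define

$$\rho_{i,j}=\frac{\varphi^1_{i,j}(Y_{i,j})}{\varphi^0_{i,j}(Y_{i,j})},\qquad\Lambda_{U,j}=\prod_{i\in U}\prod_{k\le j}\rho_{i,k},\qquad h_{i,j}=\int\Big(\sqrt{\varphi^1_{i,j}}-\sqrt{\varphi^0_{i,j}}\Big)^2.$$

Then $\Lambda_{U,j}$ is the likelihood ratio of $\mathbb P_U$ to $\mathbb P_\emptyset$ on $\mathcal H_j$, and $h_{i,j}$ is determined by $\mathcal H_{j-1}$. We write $\Lambda_{i,j}$ for $\Lambda_{\{i\},j}$.

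**Step 2: The information budget.** In this step, $V_t$ is drawn from the model. Put $\zeta_i=\mathbf 1\{i\in V_t\}$. We claim that

$$\sum_{j=1}^r\mathbb E\big[\zeta_i\,h_{i,j}\,\mathbf 1\{\Lambda_{i,j-1}\le2\}\big]\le\frac{2LM_i}{pT}.\tag{13}$$

Since $|\langle\boldsymbol a,\boldsymbol z_i\rangle|\le T$, each measurement carries at most $L$ nats about $\boldsymbol z_i$, given the past. The conditional independence in Step 1 and the chain rule give

$$I(\boldsymbol z_i;Y^r\mid\boldsymbol\tau,\omega)=\sum_jI(\boldsymbol z_i;Y_{i,j}\mid\boldsymbol\tau,\omega,Y^{j-1})\le LM_i.$$

The entries of $\boldsymbol z_i$ are independent given $(\boldsymbol\tau,\omega)$, so the left side is at least the sum of the informations about the single entries. As $t$ is uniform,

$$\sum_jI(\zeta_i;Y_{i,j}\mid\mathcal H_{j-1},\tau_t)\le I(\zeta_i;Y^r\mid\mathcal H_0,\tau_t)\le LM_i/T.\tag{14}$$

Let $\pi=\mathbb P(\zeta_i=1\mid\mathcal H_{j-1},\tau_t)$ and $\bar\varphi=\pi\varphi^1_{i,j}+(1-\pi)\varphi^0_{i,j}$. The relative entropy of a density $\varphi$ with respect to $\bar\varphi$ is at least $\int(\sqrt\varphi-\sqrt{\bar\varphi})^2$. Moreover, $\pi a^2+(1-\pi)b^2\ge\pi(1-\pi)(a-b)^2$ for all real $a,b$. The $j$-th term of (14) is therefore at least $\mathbb E[\pi(1-\pi)h_{i,j}]$.

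With $q=q_{\tau_t,i}$, Bayes' rule gives

$$1-\pi=\frac{1-q}{1-q+q\Lambda_{i,j-1}}.$$

This is at least $p/2$ when $\Lambda_{i,j-1}\le2$. Since $\pi$ is the conditional mean of $\zeta_i$, (13) follows.

**Step 3: The schedule.** Draw $\mathcal H_r$ from $\mathbb P_\emptyset$, and put $u_{i,j}=\sqrt{\rho_{i,j}}-1$. Given $\mathcal H_r$, draw independent bits $\xi_{i,j}$ with

$$\mathbb P(\xi_{i,j}=1\mid\mathcal H_r)=\frac{\mathbf 1\{|u_{i,j}|\le1/(4\ell)\}}{1+11\ell^2h_{i,j}}.$$

Let $\psi(i)$ be the first $j$ with $\xi_{i,j}=0$, or $\infty$ if there is none. This construction does not involve $V$, so $\psi$ is a schedule.

Let $\mathbb E'$ denote expectation under $\mathbb P_\emptyset$ given $\mathcal H_{j-1}$ and the bits of earlier rounds, and drop the subscripts $i,j$. We have $\mathbb E'u^2=h$. From $\mathbb E'\rho=1$ we get $\mathbb E'u=-h/2$. Markov's inequality gives

$$\mathbb E'(1-\xi)\le16\ell^2h+11\ell^2h=27\ell^2h.\tag{15}$$

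For $|u|\le1/(4\ell)$, Taylor's theorem gives

$$(1+u)^{\pm2\ell}\le1\pm2\ell u+10\ell^2u^2,$$

because half the second derivative is at most $3\ell^2(1-\frac1{4\ell})^{-4\ell}<10\ell^2$ on this interval. The quadratic on the right is positive for all real $u$. Therefore

$$\mathbb E'[\xi\rho^{\pm\ell}]\le\frac{1+\ell h+10\ell^2h}{1+11\ell^2h}\le1.$$

The pairs $(\rho_{i,j},\xi_{i,j})$ are conditionally independent over $i$. Multiplying over $i\in U$ and iterating over rounds, we obtain $\mathbb E_\emptyset[\mathbf 1\{\psi(U)>j\}\Lambda_{U,j}^{\pm\ell}]\le1$. Since $2^{-\ell}\le T^{-4}$, Markov's inequality gives, for every $U$ and $j$,

$$\mathbb P_\emptyset\big(\psi(U)>j,\ \Lambda_{U,j}<\tfrac12\big)\le T^{-4},\qquad\mathbb P_\emptyset\big(\psi(U)>j,\ \Lambda_{U,j}>2\big)\le T^{-4}.\tag{16}$$

**Step 4: The loads.** Let $i\in U$. The event $\psi(i)=\psi(U)=j$ means that $\psi(U)>j-1$ and $\xi_{i,j}=0$. Apply the first part of (16) to $U$ and the second to $\{i\}$, and then use (15). This gives

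$$\begin{aligned}\mathbb P\big(\psi(i)=\psi(U)=j\big)&\le2T^{-4}+27\ell^2\,\mathbb E_\emptyset\big[h_{i,j}\mathbf 1\{\Lambda_{U,j-1}\ge\tfrac12,\ \Lambda_{i,j-1}\le2\}\big]\\&\le2T^{-4}+54\ell^2\,\mathbb E_U\big[h_{i,j}\mathbf 1\{\Lambda_{i,j-1}\le2\}\big].\end{aligned}$$

Multiply by $T\,\mathbb P(V=U)$, and sum over all $U\ni i$ and all $j$. By (13),

$$\operatorname{load}_i(\psi)\le2rT^{-3}+108\,\ell^2LM_i/p.$$

As $r\le T$, this proves (7).

**Step 5: The misses.** The event $\{\hat{\boldsymbol x}(t)=0\}$ is determined by $\mathcal H_r$. By (16),

$$\mathbb P(\psi(U)=\infty)\le T^{-4}+\mathbb P_\emptyset\big(\hat{\boldsymbol x}(t)\ne0\big)+\mathbb P_\emptyset\big(\hat{\boldsymbol x}(t)=0,\ \Lambda_{U,r}\ge\tfrac12\big).$$

The second term is $\alpha_\emptyset$. The third is at most $2\,\mathbb P_U(\hat{\boldsymbol x}(t)=0)=2(1-\alpha_U)$. This proves (8). □
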